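# Reciprocal Contagions and the Limits of Decentralized Influence Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the problem of deciding for which contagions the nodes of an undirected network can learn their influence by counting their own activations. Bayiz and Topcu showed that counting works for independent cascades, because a node $a$ reaches a node $b$ exactly as often as $b$ reaches $a$. We classify the contagions that have this reciprocity among all those in which each node has a random dose $D$ and a random threshold $\theta$. Reciprocity holds on every weighted network if and only if the pair $(\theta,\zeta/(\lambda D))$ is exchangeable for some $\lambda>0$, where $\zeta$ is an independent standard exponential variable. No moment or smoothness condition is needed. Additionally, we show that the same criterion decides whether fast learning is possible. When it holds, counters find a seed within $\varepsilon n$ of optimal from $O(\varepsilon^{-2}\log n)$ cascades on $n$ nodes. When it fails, every algorithm needs $\Omega(n)$ cascades, even with global observations. For SIR epidemics with any nonconstant infectious period, we also show that influence maximization on unweighted undirected graphs is NP-hard to approximate beyond $1-1/e$.**

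***Index Terms*—influence maximization, online learning, threshold models, epidemics, duality**

## I. Introduction

Online influence maximization asks a decision-maker to find a good seed in an unknown network by starting cascades repeatedly. Observing a whole cascade is often impractical. Bayiz and Topcu [1] proposed a decentralized alternative in which seeds are drawn at random, every node counts how often it is activated, and the node with the largest count is selected.

A counter measures how easily a node is reached, whereas the decision-maker wants a node that reaches many others. The two quantities agree under *reciprocity*, the property that $a$ reaches $b$ with the same probability as $b$ reaches $a$. For independent cascades, reciprocity follows from the symmetry of the edge probabilities. For other contagions it need not. In the standard susceptible–infected–recovered (SIR) epidemic, there is a graph on four nodes where every edge transmits with probability $1/2$ in each direction, yet two nodes reach each other with probabilities $86/144$ and $87/144$.

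In this work, we ask which contagions are reciprocal, and how much a small failure of reciprocity can cost. We answer both questions for dose–threshold contagions, a class that contains independent cascades, SIR epidemics with heterogeneous infectivity and susceptibility, and threshold models of social contagion. The reciprocal contagions are characterized by one identity, and some of them are not explained by reversing the arcs of the usual percolation model. Every other contagion admits undirected networks that transmit almost exclusively in one direction. As a result, whenever a contagion defeats the counters of [1], it defeats every algorithm that uses $o(n)$ cascades.

Section II reviews related work, and Section III states the problem. Section IV gives the classification and its consequences for learning. Section V treats specific contagions, and Section VI concludes. The longer proofs are in the appendices.

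## II. Related Work

Kempe, Kleinberg and Tardos [2] formulated influence maximization for cascade and threshold models. The model below is a network version of Sellke's construction [3] with general thresholds, and is close to the dose model of Dodds and Watts [4]. Estimating influence from the nodes that reach a random target is the basis of reverse sampling [5]. Forward cascades from random seeds serve the same purpose in [1], [6], [7], under exact or approximate symmetry. These works assume the symmetry or obtain it from independent edges. We determine when it holds.

It is known that SIR epidemics with random infectious periods differ from bond percolation [8], and Hiraoka and Saramäki [9] recently examined the conditions for such a mapping. Miller [10] showed that exchanging infectivity and susceptibility reverses the arcs of the epidemic percolation network. Markovian SIS epidemics on undirected networks are self-dual [11], while complex contagions have been observed to produce directed flows [12]. Our result differs in that it gives a necessary and sufficient condition for reciprocity itself, with no percolation representation assumed. To our knowledge, no such classification was known.

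On undirected graphs, greedy selection of $k$ seeds beats the ratio $1-1/e$ by a constant for independent cascades [13], where the problem is APX-hard [14]. Schoenebeck, Tao and Yu [15] imitate directed edges in the linear threshold model, using the asymmetric edge probabilities that degree normalization creates. In our constructions, every edge has the same probability in both directions.

## III. Preliminaries and Problem Statement

### A. Network Model

A *network* $\mathcal G=(V,w)$ has $n=|V|$ nodes and weights $w_{uv}=w_{vu}\in[0,\infty)$, with $w_{vv}=0$. Each node $v$ has a *dose* $D_v$ and a *threshold* $\theta_v$. Starting from a set $S$ of active seeds, an inactive node $v$ becomes active once

$$\sum_{u\text{ active}}w_{uv}D_u\ge\theta_v. \tag{1}$$

A set of nodes is *closed* if it activates no further node. The final active set $\sigma(S)$ is the smallest closed set containing $S$. We write $a\to b$ for the event $b\in\sigma(a)$.

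**Assumption 1.** *The pairs $(D_v,\theta_v)$ are independent across nodes and across cascades, with a common law $\mu$ on $(0,\infty)^2$.*

We call $\mu$ a *contagion*. The dose and threshold of one node may depend on each other arbitrarily. The probability that $u$ alone activates $v$ is $\mathbb P(\theta_v\le w_{uv}D_u)$, which is symmetric for every $\mu$.

Suppose that $\theta$ is a standard exponential variable independent of $D$. Given the doses, the process is then an independent cascade in which the arc $(u,v)$ is live with probability $1-e^{-w_{uv}D_u}$ [2], [3]. This is the SIR epidemic with infectious period $D$. The case $D\equiv1$ is the model of [1].

Our constructions also use *wires*, which are edges of infinite weight. Replacing all wires by edges of weight $W$ changes no cascade on the event $W\min_uD_u\ge\max_v\theta_v$. For fixed $n$, the probability of this event tends to one as $W\to\infty$. Wires are therefore limits of ordinary edges.

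### B. Problem Formulation

The *influence* of $s$ is $\mathcal I(s)=\mathbb E|\sigma(s)|$, and $\mathcal I^*=\max_s\mathcal I(s)$. In each of $T$ iterations, a decision-maker who does not know $w$ selects a seed $s_t$ and a fresh cascade runs. The expected regret is

$$\mathbb E[R]=T\mathcal I^*-\sum_{t=1}^T\mathbb E[\mathcal I(s_t)]. \tag{2}$$

Algorithm 1 is the explore-then-commit rule of [1].

**Algorithm 1** Explore-then-commit with local counters

```
Input: horizon T, exploration horizon m.
Every node v sets X_v = 0.
for t = 1 to min(m, T) do
    Seed a uniformly random node.
    Every active node v increments X_v.
end for
Select a node maximizing X_v; seed it in all remaining iterations.
```

The counter of $v$ has mean $m\,\mathcal E(v)/n$, where $\mathcal E(v)=\sum_u\mathbb P(u\to v)$ is the *exposure* of $v$.

**Definition 1.** *A contagion is reciprocal if, on every network and for all nodes $a,b$,*

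$$\mathbb P(a\to b)=\mathbb P(b\to a). \tag{3}$$

Reciprocity gives $\mathcal E=\mathcal I$. By taking limits, it also extends to networks with wires.

**Problem 1.** *Determine all reciprocal contagions. For the others, determine whether Algorithm 1, or any other algorithm, can find a good seed from few cascades.*

| Notation | Definition |
|---|---|
| $F(s),\ \bar F(s)$ | $\mathbb P(\theta\le s)$ and $\mathbb P(\theta>s)$ |
| $L(s)$ | $\mathbb E[e^{-sD}]$ |
| $H_\lambda(s,t)$ | $\mathbb E[\mathbf 1\{\theta>s\}\,e^{-\lambda tD}]$ |
| $N(A,B)$ | $\prod_{v\in B}\mathbf 1\{\theta_v>\sum_{u\in A}w_{uv}D_u\}$ |

TABLE I: Notation used in the proofs.

## IV. Reciprocity and Decentralized Learning

We first state the condition that solves Problem 1.

**Definition 2.** *A contagion is balanced if there is a $\lambda>0$ such that*

$$H_\lambda(s,t)=H_\lambda(t,s)\qquad\text{for all }s,t\ge0. \tag{4}$$

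If $\zeta$ is an independent standard exponential variable, then $H_\lambda(s,t)=\mathbb P(\theta>s,\ \zeta/(\lambda D)>t)$. Thus (4) says that the pair $(\theta,\zeta/(\lambda D))$ is exchangeable.

For an ordered partition $\pi=(B_1,\dots,B_k)$ of $V$ into nonempty blocks, define

$$Z(\pi)=\mathbb E\prod_{j=2}^kN(B_1\cup\dots\cup B_{j-1},B_j). \tag{5}$$

Weights within a block do not affect $Z(\pi)$. Lemma 1 expresses cascade probabilities through these quantities. It uses the decomposition behind the classical final size equations [16].

**Lemma 1.** *For every contagion and all $a\ne b$,*

$$\mathbb P(a\to b)=\sum_{k\ge1}\ \sum_{\substack{\pi=(B_1,\dots,B_k)\\ a\in B_1,\ b\in B_k}}(-1)^{k-1}Z(\pi). \tag{6}$$

*Proof.* For $A\ni a$, let $Q(A)$ indicate that $a$ activates all of $A$ in the subnetwork induced on $A$. In the subnetwork induced on $B\supseteq A$, the final set is $A$ exactly when $Q(A)N(A,B\setminus A)=1$. Hence

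$$Q(B)=1-\sum_{a\in A\subsetneq B}Q(A)N(A,B\setminus A),$$

$$\mathbf 1\{a\to b\}=1-\sum_{a\in B\subseteq V\setminus\{b\}}Q(B)N(B,V\setminus B).$$

Substitute the first identity repeatedly into the second and take expectations. □

**Lemma 2.** *If $\mu$ is balanced, then $Z(B_1,\dots,B_k)=Z(B_k,\dots,B_1)$.*

*Proof.* Number the nodes $1,\dots,n$ in the order of the blocks, and set all weights within blocks to zero. For $0\le r\le n$, let $Z_r$ be the expectation of

$$\prod_{v\le r}\mathbf 1\Big\{\theta_v>\sum_{u<v}w_{uv}D_u\Big\}\cdot\exp\Big(-\lambda\sum_{u\le r<v}w_{uv}D_uD_v\Big)\cdot\prod_{u>r}\mathbf 1\Big\{\theta_u>\sum_{v>u}w_{uv}D_v\Big\}.$$

Then $Z_n=Z(B_1,\dots,B_k)$ and $Z_0=Z(B_k,\dots,B_1)$.

Fix $r\ge1$ and condition on the variables of all nodes other than $r$. Put $s=\sum_{u<r}w_{ur}D_u$ and $t=\sum_{v>r}w_{rv}D_v$. Node $r$ contributes the factor $\mathbf 1\{\theta_r>s\}e^{-\lambda tD_r}$ to $Z_r$, and the factor $\mathbf 1\{\theta_r>t\}e^{-\lambda sD_r}$ to $Z_{r-1}$. All other factors agree. By (4), $Z_r=Z_{r-1}$. □

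**Theorem 3.** *A contagion is reciprocal if and only if it is balanced.*

*Proof.* Reversing the order of the blocks maps the partitions in (6) for $a\to b$ bijectively to those for $b\to a$. By Lemma 2, every balanced contagion is therefore reciprocal. The converse is proved in Appendix A. □

**Corollary 4.** *For a balanced contagion, $\mathbb E|\sigma(S)|=\sum_v\mathbb P(\sigma(v)\cap S\ne\emptyset)$. In particular, influence is a submodular function of the seed set.*

*Proof.* Wire the nodes of $S$ together and apply (3) to a node of $S$ and a node $v\notin S$. In the original network, this says that $\mathbb P(v\in\sigma(S))=\mathbb P(\sigma(v)\cap S\ne\emptyset)$. The identity is trivial for $v\in S$, and its right side is submodular in $S$. □

We now show that any failure of reciprocity can be amplified. A *link* is a network with distinct terminals $a,b$. Its *forward* and *backward* probabilities are $\mathbb P(a\to b)$ and $\mathbb P(b\to a)$. A *junction* is a node outside the links whose edges are all wires. To place a link from junction $u$ to junction $v$, take a fresh copy of it, wire $u$ to $a$, and wire $b$ to $v$.

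Draw the arc $(u,v)$ if $a\to b$ in the isolated copy, and the arc $(v,u)$ if $b\to a$. A wire between junctions gives both arcs. Arcs from different links are independent, and we have two composition rules.

- **(C1)** A cascade seeded at junctions activates exactly the junctions reachable along arcs. It enters a link only if one of the link's ends is reachable.
- **(C2)** A cascade seeded inside a link from $u$ to $v$ is contained in the union of that link and $\sigma(\{u,v\})$.

For (C1), take the reachable junctions and, in each link, the final set generated in isolation by the terminals wired to them. All these nodes become active, and together they form a closed set. For (C2), the stated union is closed and contains the seed.

A *$\delta$-diode* is a link with forward probability at least $1-\delta$ and backward probability at most $\delta$. We obtain diodes by series–parallel amplification, an idea of Moore and Shannon [17].

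**Lemma 5.** *If $\mu$ is not balanced, there is a constant $C$ such that, for every $\delta\in(0,1/2]$, some $\delta$-diode has at most $\delta^{-C}$ nodes.*

*Proof.* By Theorem 3, there are $0<\beta<f$ and a link with forward probability $f$ and backward probability at most $\beta$. Let $\ell$ be the least integer with $(\beta/f)^\ell\le\delta^2$, and let $M=\lceil f^{-\ell}\ln(1/\delta)\rceil$. Join two junctions by $M$ disjoint chains of $\ell$ links each.

By (C1), the forward probability is $1-(1-f^\ell)^M\ge1-\delta$. The backward probability is at most

$$M\beta^\ell\le(1+\ln(1/\delta))(\beta/f)^\ell\le\delta.$$

Since $\ell=O(\ln(1/\delta))$, the number of nodes is $O(M\ell)=\delta^{-O(1)}$. □

Theorem 6 shows that, for learning, there is nothing between the balanced and the unbalanced case.

**Theorem 6.** *If $\mu$ is balanced, the following holds on every network with $n\ge2$.*

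*(i) The node selected by Algorithm 1 after $m$ explorations has expected influence at least $\mathcal I^*-n\sqrt{\ln n/(2m)}$. For $m=\lceil T^{2/3}(\ln n)^{1/3}\rceil$, we have $\mathbb E[R]\le3nT^{2/3}(\ln n)^{1/3}$.*

*If $\mu$ is not balanced, then for every $\varepsilon\in(0,1)$ there are $c,C'>0$ such that the following hold for all sufficiently large $n$.*

*(ii) Some $n$-node network has $\mathcal I^*\ge(1-\varepsilon)n$, while every node of maximal exposure has influence at most $(\ln n)^{C'}$. Algorithm 1 selects such a node with probability tending to one as $m\to\infty$.*

*(iii) Let $T\le cn$. For every algorithm, even one that knows $\mu$ and observes each cascade in full, some $n$-node network has $\mathcal I^*\ge(1-\varepsilon)n$ and $\sum_{t\le T}\mathbb E[\mathcal I(s_t)]\le\varepsilon nT$. In particular, $\mathbb E[R]\ge(1-2\varepsilon)nT$.*

*Proof.* Given Theorem 3, part (i) is a standard concentration argument. Put $Y_v=X_v/m-\mathcal I(v)/n$. Each $Y_v$ is an average of $m$ independent centered Bernoulli variables, so Hoeffding's lemma gives $\mathbb E\max_vY_v\le\sqrt{\ln n/(2m)}$.

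If $s^*$ is optimal and $\hat s$ is selected, then $\mathcal I^*-\mathcal I(\hat s)\le n(Y_{\hat s}-Y_{s^*})$. Since $\mathbb EY_{s^*}=0$, the first claim follows. The second follows from $\mathbb E[R]\le nm+nT\sqrt{\ln n/(2m)}$.

Parts (ii) and (iii) are proved in Appendix B. □

## V. Examples and Extensions

### A. Balanced Contagions

Setting $t=0$ in (4) gives $\bar F(s)=L(\lambda s)$. The law of the dose thus determines the law of the threshold up to scale. If $D$ and $\theta$ are independent, this condition is also sufficient. In particular, the independent cascade is the only reciprocal contagion with constant doses, and the only one with exponential thresholds.

If $\theta=\zeta/U$, where $(D,U)$ is exchangeable and independent of $\zeta$, then $H_1(s,t)=\mathbb E[e^{-sU-tD}]$ is symmetric. Here $U$ is a random susceptibility, and reciprocity also follows from arc reversal as in [10].

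There are further solutions. With probability $2/3$, let $D=1$ and let $\theta$ be the minimum of two independent standard exponential variables. Otherwise, let $D=2$ and let $\theta$ be their maximum. Then

$$H_1(s,t)=\tfrac23e^{-2s-t}+\tfrac23e^{-s-2t}-\tfrac13e^{-2s-2t}$$

is symmetric. A node of the second type responds to a total dose $s$ with probability $(1-e^{-s})^2$. Small doses reinforce each other, so this threshold is not a mixture of exponentials. The contagion is nevertheless reciprocal and, by Corollary 4, submodular.

### B. SIR Epidemics

An SIR epidemic with a nonconstant infectious period is not balanced, and this is visible without unequal weights. Give every edge weight $w>0$, and put $X=1-e^{-wD}$, $p=\mathbb EX$ and $q=\mathbb E[X(1-X)]$. Take the complete graph on $\{a,b,c,d\}$ and delete the edge $ad$. In this *diamond*, splitting according to the length of the shortest live path gives

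$$\mathbb P(a\to b)=p+pq+pq^2,\qquad\mathbb P(b\to a)=p+pq+p^2\,\mathbb E[X(1-X)^2]. \tag{7}$$

By the Cauchy–Schwarz inequality, the second value is strictly larger unless $D$ is constant. For standard exponential $D$ and $w=1$, the values are $86/144$ and $87/144$.

This difference removes the advantage that undirected graphs have under independent cascades [13].

**Theorem 7.** *Fix an SIR epidemic with a nonconstant infectious period, a weight $w>0$, and $\varepsilon>0$. Given $k$ and a simple undirected graph whose edges all have weight $w$, it is NP-hard to find $k$ seeds whose influence is at least $1-1/e+\varepsilon$ times the optimum.*

The proof is in Appendix C. The constant is optimal, since greedy selection with sampling achieves $1-1/e-\varepsilon$ in live-arc models [2].

### C. Normalized Weights

The linear threshold model restricts the weights by $\sum_uw_{uv}\le1$ for every $v$. Call such networks *normalized*. The restriction admits additional reciprocal models, which we classify for constant doses.

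**Theorem 8.** *Let $D\equiv1$ and suppose that $F(s)>0$ for all $s>0$. Then (3) holds on all normalized networks if and only if, on $[0,1]$, either $F(s)=\gamma s$ or $F(s)=\gamma(1-e^{-\kappa s})$ for real constants $\gamma,\kappa$.*

*Proof.* On a triangle with $w_{ab}=x$, $w_{ac}=y$ and $w_{bc}=z$ in $(0,1/2]$, equation (3) reads

$$F(y)\,[F(x+z)-F(x)]=F(z)\,[F(x+y)-F(x)].$$

Hence $[F(x)+F(z)-F(x+z)]/[F(x)F(z)]$ does not depend on $z$. It is symmetric in $x$ and $z$, so it equals a constant $\rho$. For arguments in $(0,1/2]$, the function $F$ is therefore additive if $\rho=0$, and $1-\rho F$ is multiplicative otherwise. Monotonicity and $F(0+)=0$ give the stated forms on $[0,1]$.

Conversely, fix a normalized network. By Lemma 1, $\mathbb P(a\to b)-\mathbb P(b\to a)$ is a fixed polynomial in finitely many values of $F$ on $[0,1]$. Substituting $F(s)=\gamma(1-e^{-\kappa s})$ gives an analytic function of $(\gamma,\kappa)\in\mathbb R^2$.

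For $0<\gamma<1$ and $\kappa>0$, the process is an independent cascade in which each non-seed node is immune with probability $1-\gamma$. Then $\gamma\,\mathbb P(a\to b)$ is a connection probability in undirected site–bond percolation, and is symmetric. The analytic function vanishes on an open set, hence everywhere. The linear case is the limit of $(\gamma/\kappa)(1-e^{-\kappa s})$ as $\kappa\to0$. □

The proof of Theorem 6(i) uses only (3), so it covers all these models. They include the convex rule $F(s)=(e^s-1)/(e-1)$, under which contacts reinforce each other at every node.

## VI. Conclusion and Future Work

We classified the dose–threshold contagions for which symmetric edges imply symmetric influence. For these contagions, local counters find a seed within $\varepsilon n$ of optimal from logarithmically many cascades. For all others, even a global observer needs linearly many in the worst case.

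The hard networks in Theorem 6 use large weights. It remains open to classify contagions with random doses on normalized networks, and to bound the loss of the counters on networks of bounded weighted degree.

## Appendix A: Proof of Theorem 3

Let $\mu$ be reciprocal. We use the following form of the Bernstein–Widder theorem [18, Section 4.4]. Suppose that $\varphi:[0,\infty)\to\mathbb R$ is bounded and continuous at $0$, and that every matrix $[\varphi(s_i+s_j)]$ is positive semidefinite. Then $\varphi$ is the Laplace transform of a finite measure on $[0,\infty)$.

*Step 1: two identities.* Take disjoint nonempty sets $A,B$ with arbitrary finite weights between them, and wire each set internally. For $a\in A$ and $b\in B$, we have $\mathbb P(a\not\to b)=Z(A,B)$. Reciprocity gives $Z(A,B)=Z(B,A)$, that is,

$$\mathbb E\prod_{v\in B}\bar F\Big(\sum_{u\in A}w_{uv}D_u\Big)=\mathbb E\prod_{u\in A}\bar F\Big(\sum_{v\in B}w_{uv}D_v\Big). \tag{8}$$

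Now add a node $z$ with arbitrary finite weights to $A\cup B$. The cascade from $a$ misses $b$ exactly when its final set is $A$ or $A\cup\{z\}$. Hence

$$\mathbb P(a\not\to b)=Z(A,B\cup\{z\})+Z(A\cup\{z\},B)-Z(A,\{z\},B).$$

By (8), the sum of the first two terms is unchanged when $A$ and $B$ are exchanged. Therefore

$$Z(A,\{z\},B)=Z(B,\{z\},A). \tag{9}$$

*Step 2: $\bar F$ is a Laplace transform.* The dose may have infinite mean, so we first truncate its law. Since $\bar F(0+)=1$, there is a $y>0$ with $\mathbb P(\bar F(yD)>1/2)>0$. Let $g(x)$ be the multiple of $\max(x-1/2,0)$ with $\mathbb E\,g(\bar F(yD))=1$. The probability measure

$$\nu(dt)=g(\bar F(yt))\,\mathbb P(D\in dt)$$

has bounded support, because $\bar F(\infty)=0$. Let $\tau>0$ be its mean.

Fix $\eta>0$. Apply (8) with $A=\{1,\dots,m\}$. Let $B$ consist of one node joined to all of $A$ with weight $\eta$ and, for each $i$, of $k_i\ge0$ further nodes joined only to $i$ with weight $y$. Writing $\psi_k(s)=\mathbb E\bar F(s+yD_1+\dots+yD_k)$, we obtain

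$$\mathbb E\Big[\bar F\Big(\eta\sum_{i=1}^mD_i\Big)\prod_{i=1}^m\bar F(yD_i)^{k_i}\Big]=\mathbb E\prod_{i=1}^m\psi_{k_i}(\eta D).$$

By linearity in each factor, every real polynomial $P(x)=\sum_k\alpha_kx^k$ satisfies

$$\mathbb E\Big[\bar F\Big(\eta\sum_{i=1}^mD_i\Big)\prod_{i=1}^mP(\bar F(yD_i))\Big]=\mathbb E[Y^m],\qquad Y=\sum_k\alpha_k\psi_k(\eta D). \tag{10}$$

This also holds for $m=0$. The variable $Y$ is real and bounded, so every matrix $[\mathbb EY^{m_i+m_j}]$ is positive semidefinite.

Let $P\to g$ uniformly on $[0,1]$. The left side of (10) tends to

$$a_m=\mathbb E\,\bar F(\eta(D'_1+\dots+D'_m)),$$

where the $D_i'$ are independent with law $\nu$. Hence every matrix $[a_{m_i+m_j}]$ is positive semidefinite.

Given finitely many $s_i>0$, take $m_i=\lfloor s_i/(\eta\tau)\rfloor$ and let $\eta\to0$. By the law of large numbers, $[\bar F(s_i+s_j)]$ is positive semidefinite whenever all $s_i+s_j$ are continuity points of $\bar F$. For arbitrary $s_i\ge0$, replace each $s_i$ by $s_i+\delta$ and let $\delta\downarrow0$, avoiding countably many values. Right-continuity of $\bar F$ gives the same conclusion.

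The Bernstein–Widder theorem now yields $\bar F(s)=\mathbb E[e^{-sU}]$ for a random variable $U$. Since $\bar F(\infty)=0$, we have $U>0$ almost surely.

*Step 3: the threshold law.* Apply (8) with $|A|=1$. For all weights $w_1,\dots,w_m$,

$$\mathbb E\prod_j\bar F(w_jD)=\mathbb E\,\bar F\Big(\sum_jw_jD_j\Big)=\mathbb E\prod_jL(w_jU).$$

Let $r$ range over the positive rationals. The $[0,1]$-valued random sequences $(\bar F(rD))_r$ and $(L(rU))_r$ have the same mixed moments, and hence the same law.

The maps $d\mapsto(\bar F(rd))_r$ and $u\mapsto(L(ru))_r$ are continuous on $(0,\infty)$. Their ranges are $\sigma$-compact and thus measurable. Both ranges have probability one under the common law, so they intersect. There are therefore $d,u>0$ with $\bar F(rd)=L(ru)$ for all $r$. With $\lambda=u/d$, continuity gives

$$\bar F(s)=\mathbb E[e^{-\lambda sD}]\qquad\text{for all }s\ge0. \tag{11}$$

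*Step 4: the joint law.* Put $s=\sum_{u\in A}w_{uz}D_u$ and $t=\sum_{v\in B}w_{zv}D_v$. In $Z(A,\{z\},B)$, integrate out the thresholds of $B$ and apply (11) to each resulting factor. Integrating out the variables of $z$ then gives

$$Z(A,\{z\},B)=\mathbb E\Big[\exp\Big(-\lambda\sum_{u\in A,\,v\in B}w_{uv}D_uD_v\Big)H_\lambda(s,t)\Big].$$

The same formula with $H_\lambda(t,s)$ gives $Z(B,\{z\},A)$. Let $\Gamma(s,t)=H_\lambda(s,t)-H_\lambda(t,s)$.

Choose $w_{az}=x$ and $w_{zb}=y$. Join $a$ to $k$ nodes of $B\setminus\{b\}$, and $b$ to $l$ nodes of $A\setminus\{a\}$, with weight $1$. Set all other weights between blocks to zero. By (9) and (11),

$$\mathbb E\big[\bar F(D_a)^k\,\bar F(D_b)^l\,\Gamma(xD_a,yD_b)\big]=0\qquad\text{for all }k,l\ge0.$$

By (11), $\bar F$ is continuous and strictly decreasing. Thus $\Gamma(xD_a,yD_b)$ is a bounded function of $(\bar F(D_a),\bar F(D_b))\in[0,1]^2$ that is orthogonal to every polynomial. It therefore vanishes almost surely.

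This holds simultaneously for all rational $x,y>0$. Hence there are $d,d'>0$ with $\Gamma(xd,yd')=0$ for all such $x,y$. Since $\theta$ has no atoms, $\Gamma$ is continuous on $[0,\infty)^2$. It vanishes identically, which is (4). □

## Appendix B: Proof of Theorem 6

Let $\mu$ be unbalanced, let $C$ be as in Lemma 5, and put $\delta=\varepsilon/4$. A single diode does not hide a good seed, because an adaptive observer can work backward through it by seeding its internal nodes. We therefore arrange diodes in trees.

A *funnel* is a complete binary tree of junctions with height $h$ and $k=2^h$ leaves. For $j=1,\dots,h$, each junction at height $j-1$ has a $\delta_j$-diode to its parent, where $\delta_j=\delta/(2j^2)$. Note that $\sum_j\delta_j<\delta$ and $\delta_j\le1/4$. The number of nodes is at most

$$2k+\sum_{j\ge1}2^{h-j+1}(2j^2/\delta)^C\le Kk,$$

where $K$ depends only on $\mu$ and $\delta$.

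*Part (ii).* Let $k$ be the largest power of two with $Kk\le\delta n$, and reverse all diodes of the funnel so that they point away from the root. Add a separate wired clique of $B=\lceil(\ln n)^{2C+2}\rceil$ nodes. The remaining nodes form the *audience*. Wire each of them to one leaf, as evenly as possible, so that each leaf has $O(1)$ audience nodes. By (C1), the root has influence at least

$$(1-\delta)(n-\delta n-B)>(1-3\delta)n.$$

We bound the exposures in the tree. Fix a tree junction $y$. A path to $y$ from another tree junction first climbs $j\ge0$ levels to an ancestor of $y$, possibly $y$ itself. There are at most $(h+1)2^j$ such starting points, and climbing requires $j$ backward crossings. Summing over tree junctions $x$,

$$\sum_x\mathbb P(x\to y)\le(h+1)\sum_{j\ge0}2^j4^{-j}=2(h+1).$$

Let the *cell* of a tree junction consist of the junction, its audience and the link to its parent. Its *ends* are the junction and its parent, if any. Every cell has at most $M=O(h^{2C})$ nodes, and every junction is an end of at most three cells.

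By (C1) and (C2), a node activates another only if an end of its cell reaches an end of the other's cell. Every node outside the clique thus has exposure at most

$$2\cdot3M\cdot2(h+1)=O((\ln n)^{2C+1})<B.$$

Every node of the clique has exposure and influence $B$. The strict inequalities persist when wires are replaced by sufficiently large finite weights, and the clique's influence remains at most $B$. This proves the first claim with $C'=2C+3$. The second follows from the law of large numbers.

*Part (iii).* By (C1), a leaf of a funnel activates the root with probability at least $1-\delta$.

Now seed any tree junction. At most $2^j$ leaves have their lowest common ancestor with the seed at height $j$, and reaching one of them requires $j$ backward crossings. The expected number of active leaves is therefore at most $\sum_j2^j4^{-j}=2$. By (C2), it is at most $4$ for any seed in the funnel.

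Put $r=\lceil1/\delta\rceil$, and let $k$ be the largest power of two with $rKk\le\delta n$. The network $\mathcal G_0$ has $r$ components, each of size at most $\lceil n/r\rceil$. Each is a funnel with audience nodes wired to its root. Altogether there are at least $(1-\delta)n$ audience nodes. Seeding an audience node is equivalent to seeding its root.

For $1\le i\le k$, obtain $\mathcal G_i$ by wiring together the $i$th leaves of all $r$ funnels. In $\mathcal G_i$, these leaves have influence at least $(1-\delta)^2n$.

Run the algorithm on $\mathcal G_0$ and on $\mathcal G_i$ with the same doses, thresholds and internal randomness. Let $E_i$ be the event that an $i$th leaf is activated during the $T$ iterations on $\mathcal G_0$. Outside $E_i$, the additional wires touch only inactive nodes, so the two runs are identical.

Each cascade on $\mathcal G_0$ activates at most $4$ leaves in expectation, given the past. Hence $\sum_i\mathbb P(E_i)\le4T$, and some $i$ has $\mathbb P(E_i)\le4T/k$. Since $k>\delta n/(2rK)$, this probability is at most $\delta$ when $T\le cn$ with $c=\delta^2/(8rK)$. On $\mathcal G_i$, for large $n$,

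$$\sum_{t\le T}\mathbb E[\mathcal I(s_t)]\le T\lceil n/r\rceil+\delta nT\le3\delta nT.$$

Finally, replace the wires by a weight $W$ so large that, with probability at least $1-\delta$, we have $W\min_uD_u\ge\max_v\theta_v$ in all $T$ iterations. The total influence is then at most $4\delta nT=\varepsilon nT$, and $\mathcal I^*\ge(1-3\delta)n$. □

## Appendix C: Proof of Theorem 7

Feige [19] proved the following for every $\eta>0$. Given $k$ and a family of sets whose union has $N$ elements, it is NP-hard to distinguish the case in which $k$ sets cover all elements from the case in which any $k$ sets cover at most $(1-1/e+\eta)N$.

We use the live-arc description from Section III-A. Given $D_u$, the arcs leaving $u$ are independently live with probability $X_u=1-e^{-wD_u}$. The sets of arcs leaving different nodes are independent.

By (7), there are rationals $\beta,f$ with $\mathbb P(a\to b)<\beta<f<\mathbb P(b\to a)$ in the diamond. Call $b$ its entry and $a$ its exit. A *chain* consists of $\ell$ diamonds, with the exit of each identified with the entry of the next. Crossing a diamond uses no arc leaving the destination, so successive crossings in one direction are independent. A chain is therefore crossed forward with probability at least $f^\ell$, and backward with probability at most $\beta^\ell$.

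Fix an integer $K$ with $\mathbb E[e^{-KX}]\le\eta$. Create a node for each set and each element. Whenever a set $u$ contains an element $v$, add $M=\lceil Kf^{-\ell}\rceil$ chains, join $u$ by an edge to the entry of each, and identify all their exits with $v$. Then $u$ reaches $v$ with probability at least

$$1-\mathbb E[(1-Xf^\ell)^M]\ge1-\eta.$$

The probability that one of these $M$ chains can be crossed backward is at most $(K+1)(\beta/f)^\ell$. Choose $\ell$ logarithmic in the input size so that, with probability at least $1-\eta$, no chain in the graph can be crossed backward.

The graph so far has a polynomial number $n_0\ge k$ of nodes. Attach $J\ge n_0/(\eta p)$ pendant nodes to each element node, with $J=O(n_0)$. The resulting graph is simple and has polynomial size. The activation of a node is independent of the arcs leaving it. A non-seed pendant of $v$ is thus active with probability $p\,\mathbb P(v\text{ is active})$.

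If $k$ sets cover all elements, seeding their nodes gives influence at least $(1-\eta)pJN$.

Conversely, take any $k$ seeds and assign a set to each. A set node, or a node of one of its chains other than the exit, is assigned that set. An element node or one of its pendants is assigned any set containing the element. Suppose that the assigned sets cover $\alpha N$ elements.

A simple live path from a seed to an uncovered element must cross an entire chain backward. The expected number of active element nodes is therefore at most $(\alpha+\eta)N$, and the influence of the seeds is at most

$$n_0+k+(\alpha+\eta)pJN\le(\alpha+3\eta)pJN.$$

When a full cover exists, a $(1-1/e+\varepsilon)$-approximate seed set thus yields at most $k$ sets with

$$\alpha\ge(1-1/e+\varepsilon)(1-\eta)-3\eta.$$

For small $\eta$, this exceeds $1-1/e+\eta$. Computing $\alpha$ then distinguishes Feige's two cases. □
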